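# SPATIAL CONDITIONAL QUANTILE REGRESSION: THE WORST-CASE $L^p$ RISK OF THE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

We study the kernel estimate of a conditional quantile of a real response given a functional covariate, for a stationary, polynomially mixing random field. For every $p\ge1$ we determine, up to the usual bias term, the order of its largest $L^p$ risk over the fields with a given marginal law, mixing rate and joint small ball exponents. The response is bounded or has a Pareto-type tail of index $r>p$; in the second case the upper bound also needs a polynomial decay condition. For finitely many mixing exponents the upper and lower bounds differ by a logarithmic factor. Sharp mixing thresholds for the independent-data rate follow.

*AMS 2010 Subject Classification:* 62M30, 62G08, 62G20, 60G60.

*Key words:* conditional quantile, functional data, random field, strong mixing, Fuk–Nagaev inequality.

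## 1. INTRODUCTION

Conditional quantiles provide robust predictors and prediction intervals for data collected over a region. For random fields with finite-dimensional covariates, Hallin, Lu and Yu [13] studied local linear estimates. Dabo-Niang and Thiam [8] and Abdi *et al.* [1] obtained the $L^1$ and $L^p$ consistency of kernel estimates. For functional covariates, Dabo-Niang and Laksaci [7] treated time series in $L^p$, and Laksaci and Maref [16] proved almost complete convergence for fields.

The closest work is that of Dabo-Niang, Kaid and Laksaci [6]. Let $n$ be the number of observed sites of $\mathbb Z^N$, and let $\phi$ be the probability of the smoothing ball. Their Theorem 1 bounds the $L^p$ error by a bias term plus $(n\phi)^{-1/2}$. It assumes a mixing exponent larger than $N(p+2)$, local dependence conditions of every order, and polynomial lower bounds on $\phi$ and on the second bandwidth. The proof follows the moment expansion of Gao, Lu and Tjøstheim [11], which extends that of Cox and Kim [5]. As printed, the theorem also needs a tail condition on the response (Remark 1).

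For mean square bounds and limit laws of other kernel estimates, arguments based on pairs of sites lead to the exponent $2N$. See Bosq [3] and Johannes and Subba Rao [15] for $N=1$, and El Machkouri [10] for fields. Bouka [4] and Lovas and Tukora [17] have recently given upper bounds under polynomial dependence for nearest neighbour and median-of-means estimates. To our knowledge, the order of the $L^p$ risk of the spatial quantile estimate has not been determined.

We give an explicit rate for every $p\ge 1$, every polynomial mixing rate of the type used in [6], and any finite list of local dependence exponents, possibly empty. Theorem 1 is the upper bound. It does not require $n\phi$ to grow polynomially in $n$, and it puts no lower bound on the second bandwidth. Theorem 2 is a lower bound for the same estimate, valid for each admissible marginal law. For a bounded response, two consequences are as follows.

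- If two covariates fall together in the ball with probability $O(\phi^2)$, a mixing exponent larger than $N\max(2,p)$ gives the rate of [6] whenever $n\phi\to\infty$. This threshold cannot be lowered.
- If $k$ covariates do so with probability $O(\phi^k)$, up to a large enough order $k$, and $\phi\asymp n^{-\gamma}$, the threshold is $N\max\{1,\gamma+(1-\gamma)p/2\}$. For $p\le2$ this is $N$, half of the value obtained from pairs.

Sharpness is meant in the worst-case sense: the unfavourable field may depend on $n$, and the constant defining the class of fields must be large enough. The two bounds agree up to the bias term, except for a logarithm at finitely many mixing exponents. For heavy tails the upper bound has one side condition, stated in Theorem 1.

The main tool is a Fuk–Nagaev inequality that combines mixing with local dependence of any order. It is proved by thinning each block of sites at random.

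Sections 2 and 3 contain the model and the hypotheses. Section 4 presents the results and reduces them to lemmas, which are proved in Section 5.

## 2. THE MODEL

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z^N$, be a strictly stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Each $Z_i$ has the law of $(X,Y)$. The field is observed on $\mathcal I=\prod_{j=1}^N\{1,\dots,n_j\}$, and $n=n_1\cdots n_N$. We let $n\to\infty$ with the ratios $n_j/n_k$ bounded. Distances between sites are taken in the maximum norm.

Fix $x\in\mathcal F$, with $d(x,\cdot)$ measurable, and fix $\alpha\in(0,1)$. Let $F^{x'}$ be a regular version of the distribution function of $Y$ given $X=x'$. The target $q=q_\alpha(x)$ satisfies $F^x(q)=\alpha$. For bandwidths $a=a_n>0$ and $b=b_n>0$, put

$$K_i=K_1\Big(\frac{d(x,X_i)}a\Big),\qquad H_i(y)=K_2\Big(\frac{y-Y_i}b\Big).$$

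The estimate of [6], written with a generalized inverse, is

$$\widehat q=\inf\{y:\widehat F(y)\ge\alpha\},\qquad \widehat F(y)=\frac{\sum_{i\in\mathcal I}K_iH_i(y)}{\sum_{i\in\mathcal I}K_i}.\tag{1}$$

We set $\widehat q=0$ when the denominator vanishes. We also write

$$B_h=\{x':d(x,x')\le h\},\quad \phi_x(h)=P(X\in B_h),\quad B=B_a,\quad \phi=\phi_x(a),\quad \lambda=n\phi .$$

For a finite set of sites $D$, let $\mathcal N(D)$ be the number of $i\in D$ with $X_i\in B$, and let $\mathcal B(D)=\sigma(Z_i:i\in D)$.

## 3. HYPOTHESES

The letters $c$ and $C$ denote positive constants that depend neither on $n$ nor on the field within the class $\mathcal P$ defined below. All statements are for $n$ large enough.

### 3.1. Nonparametric model conditions

Let $N_x$ be a fixed ball of positive radius centred at $x$.

$H_1$: $F^x$ has a positive derivative at $q$.

$H_2$: There are $\delta_1,b_1,b_2>0$ such that, for $x'\in N_x$ and $y_1,y_2\in[q-\delta_1,q+\delta_1]$,
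$$|F^{x'}(y_1)-F^x(y_2)|\le C\big(d(x,x')^{b_1}+|y_1-y_2|^{b_2}\big).$$

$H_3$: $C_1\mathbb 1_{[0,1]}\le K_1\le C_2\mathbb 1_{[0,1]}$ with $C_1>0$, and $K_2$ is a distribution function with $\int|t|^{b_2}\,dK_2(t)<\infty$.

$H_4$: $a\to0$, $b\to0$, $\phi\to0$ and $\lambda\to\infty$.

The bias term is $\beta=a^{b_1}+b^{b_2}$. Some results use a tail index $r\in(p,\infty]$.

$H_5$: $P(|Y|>y\mid X=x')\le Cy^{-r}$ for $x'\in N_x$ and $y>0$. For $r=\infty$ this means that $|Y|\le C$ almost surely on $\{X\in N_x\}$.

$H_5'$: $P(Y>y\mid X=x')\ge cy^{-r}$ for $x'\in N_x$ and $y\ge C$. For $r=\infty$ this condition is void.

### 3.2. Dependency conditions

Fix $A\ge1$, $s>0$, an integer $k_0\ge1$, and exponents $0\le v_k\le k-1$ for $1\le k\le k_0$. In particular $v_1=0$.

#### 3.2.1. *Local dependence condition*

For $k\le k_0$, distinct sites $i_1,\dots,i_k$ and $h>0$,

$$P(X_{i_1}\in B_h,\dots,X_{i_k}\in B_h)\le A\,\phi_x(h)^{1+v_k}.\tag{2}$$

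The choice $k_0=1$ imposes nothing. No joint density of the responses is assumed.

#### 3.2.2. *Mixing condition*

For disjoint finite sets of sites $D$ and $D'$,

$$\sup_{E\in\mathcal B(D),\,E'\in\mathcal B(D')}|P(E\cap E')-P(E)P(E')|\le A\min(|D|,|D'|)\operatorname{dist}(D,D')^{-sN}.\tag{3}$$

The mixing assumptions of [6, Theorem 1] give (3) with some $s>p+2$.

We denote by $\mathcal P$ the class of strictly stationary fields that have the marginal law of $(X,Y)$ and satisfy (2) and (3).

*Remark 1.* A tail condition cannot be avoided. Suppose that the $Z_i$ are independent and that $Y$ is a Cauchy variable independent of $X$. With positive probability exactly one $X_i$ lies in $B$, and then $\widehat q=Y_i+bK_2^{-1}(\alpha)$. Hence $E|\widehat q-q|=\infty$.

## 4. MAIN RESULTS

For $u\ge1$, define

$$w_k(u)=\big(\phi^{1+v_k}u^{1-k}\big)^{\frac s{s+k-1}},\qquad w(u)=\min\{u^{-s},w_1(u),\dots,w_{k_0}(u)\},\qquad L(u)=\frac{n\,w(u)}u .$$

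Informally, $L(u)$ is the largest expected number of clusters of $u$ covariates in $B$ that (2) and (3) allow. The function $w$ is nonincreasing, and $u^sw(u)$ is nondecreasing. Since $w_1=\phi$ and $v_k\le k-1$,

$$\min\{\phi,(\phi/u)^s\}\le w(u)\le\phi .\tag{4}$$

We shall also use the identity

$$m^{-s}=\phi^{1+v_k}(m/u)^{k-1}=w_k(u)\qquad\text{for } m=w_k(u)^{-1/s}.\tag{5}$$

Fix $p\ge1$. Put $\Psi(z)=z^{1/p}$ for $z\le1$ and $\Psi(z)=z^{1/2}$ for $z\ge1$. The two rates are

$$R=\lambda^{-1/2}+\sup_{1\le u\le\lambda}\frac u\lambda\,\Psi(L(u)),\qquad T=\varepsilon^{\frac1p-\frac1r}+\lambda^{\frac1r}(\varepsilon')^{\frac1p-\frac1r},$$

where

$$\varepsilon=L(\lambda)=w(\lambda)/\phi,\qquad \varepsilon'=\min(1,n^{-s}/\phi).$$

By (4), $\varepsilon'\le\varepsilon\le1$. Also $\varepsilon^{1/p}\le R$, so $T\le2R$ when $r=\infty$.

Let $\mathcal S=\{s\}\cup\{s(k-1)/(s+k-1):2\le k\le k_0\}$. We call $s$ *critical* if $1\in\mathcal S$ or $p-1\in\mathcal S$. Only finitely many $s$ are critical. Put $\Lambda=\log\lambda$ if $s$ is critical, and $\Lambda=1$ otherwise.

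### 4.1. Weak consistency

**THEOREM 1.** *Assume $H_1$–$H_4$, and let $p\ge1$.*

(i) *Without any tail condition,*
$$\sup_{\mathcal P}\big\|\,|\widehat q-q|\wedge1\big\|_p\le C(\beta+\Lambda R).$$

(ii) *Assume also $H_5$. If $r<\infty$, suppose that $\varepsilon=O(\lambda^{-\eta})$ for some $\eta>0$. Then*
$$\sup_{\mathcal P}\|\widehat q-q\|_p\le C(\beta+\Lambda R+T).$$

Call a measurable function $g$ *local* if $|g(x',y)|\le\mathbb 1_B(x')$, and put

$$S_D(g)=\sum_{i\in D}\big(g(Z_i)-Eg(Z_i)\big).$$

Let $g_y(Z_i)=K_i(\alpha-H_i(y))$ and $\Phi(y)=\sum_{i\in\mathcal I}g_y(Z_i)$. The function $g_y/C_2$ is local. By (1), including the case of a vanishing denominator,

$$\Phi(y)>0\ \Rightarrow\ \widehat q>y\ \Rightarrow\ \Phi(y)\ge0,\qquad\quad \widehat q<y\ \Rightarrow\ \Phi(y)\le0.\tag{6}$$

Finally, put

$$V(t)=\phi+\int_1^tw(u)\,du,\qquad \Sigma=\frac{nV(\lambda)}{\lambda^2}.$$

Theorem 1 rests on four lemmas. They assume $H_1$–$H_4$ and hold uniformly over $\mathcal P$. In them $J\ge1$ is an arbitrary integer, on which the constants may depend.

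**LEMMA 1.** *There is $\delta\in(0,1]$ such that, for $0\le t\le\delta$,*
$$c\lambda t-C\lambda\beta\le\mp E\Phi(q\pm t)\le C\lambda(t+\beta).$$

**LEMMA 2.** *For every local $g$ and every $t\ge1$,*
$$P(|S_{\mathcal I}(g)|>t)\le C\Big\{\Big(\frac{nV(t)}{t^2}\Big)^J+L(t)\Big\}.$$

**LEMMA 3.** *There is $c_1\in(0,1)$ such that $P(\mathcal N(\mathcal I)\le c_1\lambda)\le C(\Sigma^J+\varepsilon')$.*

**LEMMA 4.** *Under $H_5$ with $r<\infty$, there is $y_0$ such that, for $y\ge y_0$,*
$$P(|\widehat q|>y)\le C\min(\Sigma^J+\varepsilon',\lambda y^{-r})+C\min(\Sigma^J+\varepsilon,y^{-r}).$$

*Proof of Theorem 1.* (i) Let $\Pi(t)$ be the supremum of $P(|S_{\mathcal I}(g)|>t)$ over local $g$ and over $\mathcal P$. By (6) and Lemma 1, $P(|\widehat q-q|>t)\le2\Pi(c\lambda t)$ for $C\beta\le t\le\delta$. Therefore

$$E(|\widehat q-q|\wedge1)^p\le C\beta^p+C\lambda^{-p}\int_0^\lambda t^{p-1}\Pi(t)\,dt.\tag{7}$$

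Put $t_*=\lambda R\ge\sqrt\lambda$. For $u\in[1,\lambda]$ we have $\Psi(L(u))\le t_*/u$, that is,

$$L(u)\le(t_*/u)^2\ \text{ if }u\le t_*,\qquad L(u)\le(t_*/u)^p\ \text{ if }u\ge t_*.\tag{8}$$

The interval $[1,\lambda]$ splits into at most $k_0+1$ intervals, on each of which $w(u)$ is proportional to $u^{-\sigma}$ for some $\sigma\in\mathcal S\cup\{0\}$. On a subinterval of $[1,\lambda]$, a positive power function $f$ satisfies $\int f(u)\,du/u\le C\sup f$ if its exponent is nonzero. If the exponent is zero, the integral is at most $\log\lambda\cdot\sup f$.

The function $u^2L(u)$ has exponents $1-\sigma$. Hence (8) gives, for $t_*\le t\le\lambda$,

$$nV(t)=\lambda+\int_1^tu^2L(u)\frac{du}u\le C\Lambda\,t_*t.$$

The function $u^pL(u)$ has exponents $p-1-\sigma$. On the piece $\sigma=0$ we have $L(u)=\lambda/u\ge1$, so by (8) this piece does not meet $(t_*,\lambda]$. Consequently, if $t_*<\lambda$,

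$$\int_{t_*}^\lambda t^{p-1}L(t)\,dt\le C\Lambda t_*^p .$$

Now use $\Pi\le1$ below $\Lambda t_*$, and Lemma 2 with $J>p$ above it. The integral in (7) is at most $C(\Lambda t_*)^p$, which proves (i).

(ii) If $r=\infty$, then $\widehat q$ is bounded and (i) suffices. Let $r<\infty$. We have

$$|\widehat q-q|\le C(|\widehat q-q|\wedge1)+(|\widehat q|-y_0)_+ .$$

Since $\int_0^\infty y^{p-1}\min(z_1,z_2y^{-r})\,dy=Cz_1^{1-p/r}z_2^{p/r}$, Lemma 4 yields

$$\|(|\widehat q|-y_0)_+\|_p\le C\big(T+\lambda^{1/r}\Sigma^{J(1/p-1/r)}\big).$$

For $1\le u\le\lambda$ we have $w(u)\le\phi\min\{1,\varepsilon(\lambda/u)^s\}$. Therefore

$$\Sigma\le\lambda^{-1}+\int_0^1(\varepsilon z^{-s})^{\frac1{s+1}}\,dz\le\lambda^{-1}+C\varepsilon^{\frac1{s+1}} .$$

By assumption this is bounded by a negative power of $\lambda$. For $J$ large, the term containing $\Sigma$ is thus $O(\lambda^{-1/2})=O(R)$. ∎

### 4.2. Sharpness of the rate

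**THEOREM 2.** *Assume $H_1$–$H_4$ and $A\ge(2k_0+1)4^{k_0}$, and let $p\ge1$.*

(i) *We have*
$$\beta+\sup_{\mathcal P}\big\|\,|\widehat q-q|\wedge1\big\|_p\ge cR.$$

(ii) *Under $H_5'$,*
$$\beta+\sup_{\mathcal P}\|\widehat q-q\|_p\ge c(R+T).$$

In particular, when $s$ is not critical and the assumptions of Theorems 1(ii) and 2(ii) hold,

$$\beta+\sup_{\mathcal P}\|\widehat q-q\|_p\asymp\beta+R+T .$$

For $u\in[1,\lambda]$, put $\bar u=u\max(1,\sqrt{L(u)})$. By (4), $\bar u\le\lambda$. The next two lemmas are stated under the assumptions of Theorem 2.

**LEMMA 5.** (a) *If $\beta\le\lambda^{-1/2}$, the independent field satisfies $P(\widehat q>q+\lambda^{-1/2})\ge c$.*

(b) *There is $c'>0$ with the following property. If $\bar u\ge\sqrt\lambda$ and $\beta\le c'\bar u/\lambda$, some field in $\mathcal P$ satisfies*
$$P(\widehat q>q+c'\bar u/\lambda)\ge c\min(1,L(u)).$$

**LEMMA 6.** *Under $H_5'$ with $r<\infty$, there are two fields in $\mathcal P$ that satisfy, respectively,*
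$$P\big(\widehat q>q+c\,\varepsilon^{-1/r}\big)\ge c\,\varepsilon,\qquad P\big(\widehat q>q+c\,(\lambda/\varepsilon')^{1/r}\big)\ge c\,\varepsilon'.$$

*Proof of Theorem 2.* Lemma 5(a) shows that the left side of (i) is at least $c\lambda^{-1/2}$. Next,

$$\frac u\lambda\Psi(L(u))=\frac{\bar u}\lambda\min(1,L(u))^{1/p}.$$

If $\bar u<\sqrt\lambda$, this is at most $\lambda^{-1/2}$. If $\beta>c'\bar u/\lambda$, it is at most $C\beta$. In the remaining case Lemma 5(b) applies. This proves (i). Part (ii) follows from (i) and Lemma 6, or from $T\le2R$ if $r=\infty$. ∎

*Remark 2.* The supremum defining $R$ is attained at $1$, at $\lambda$, at a break point of $w$, or at the root of $L(u)=1$. For example, take $k_0=1$, $s>1$, $p\ge2$ and $n\phi^{1+1/s}\ge1$. Then

$$R\asymp\big(n\phi^{1+1/s}\big)^{-\min(1/2,\,s/p)} .$$

We now ask when the bound of [6] holds uniformly, that is, when

$$\sup_{\mathcal P}\|\widehat q-q\|_p=O\big(a^{b_1}+b^{b_2}+(n\phi)^{-1/2}\big).\tag{9}$$

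Put

$$p_1=\frac{pr}{2(r-p)},\qquad p_2=\frac{p(r+2)}{2(r-p)},$$

with $p_1=p_2=p/2$ if $r=\infty$. Both corollaries below assume $H_1$–$H_5$. Their negative parts also assume $H_5'$, $A\ge(2k_0+1)4^{k_0}$ and $\beta=O(\lambda^{-1/2})$.

**COROLLARY 1.** *Let $k_0=2$ and $v=v_2>0$, and put*
$$s_1=\max\{(1+1/v)\max(1,p_1),\ p_2\}.$$
*If $s>s_1$, then (9) holds for all bandwidths satisfying $H_4$. If $s<s_1$, there is $\gamma\in(0,1)$ such that (9) fails when $\phi\asymp n^{-\gamma}$.*

**COROLLARY 2.** *Let $v_k=k-1$ for $k\le k_0$, let $\phi\asymp n^{-\gamma}$ with $0<\gamma<1$, and put*
$$s_2=\max\{1,\ \gamma+(1-\gamma)p_2\}.$$
*If $s>s_2$, then (9) holds as soon as $k_0$ is so large that $s(k_0-1)/(s+k_0-1)>s_2$. If $s<s_2$, then (9) fails for every $k_0$.*

## 5. APPENDIX

We use the classical covariance inequality [12, Theorem A.5]. Together with (3), it gives

$$|\operatorname{Cov}(G,G')|\le4A\,|D|\operatorname{dist}(D,D')^{-sN}\,\|G\|_\infty\|G'\|_\infty\tag{10}$$

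when $G$ is $\mathcal B(D)$-measurable and $G'$ is $\mathcal B(D')$-measurable. We write $(m)_k=m(m-1)\cdots(m-k+1)$.

Three auxiliary lemmas come first. The first removes neighbourhoods of a site, as in Bolthausen [2] and Dedecker [9], and integrates over level sets, as in Rio [18].

**LEMMA 7.** *For every local $g$, every finite $D$ and every $t\ge1$,*
$$E\min(S_D(g)^2,t^2)\le C|D|V(t).$$

*Proof.* Put $\xi_i=g(Z_i)-Eg(Z_i)$ and $S=S_D(g)$. Let $\psi$ be the projection of $\mathbb R$ onto $[-t,t]$. Since $\min(S^2,t^2)\le S\psi(S)$, it suffices to prove that $|E\xi_i\psi(S)|\le CV(t)$ for each $i\in D$.

For $j\ge0$, put $\ell_j=2^j\phi^{-1/(sN)}$ and $m_j=\ell_j^N$. Let $S^j$ be the sum of the $\xi_l$ over $l\in D$ with $|l-i|\ge\ell_j$, and let $S^{-1}=S$. Then $\psi(S)$ is the finite sum of the variables

$$\Delta_j=\psi(S^{j-1})-\psi(S^j),\qquad j\ge0 .$$

Let $\mathcal N_j$ be the number of sites $l\ne i$ with $|l-i|<\ell_j$ and $X_l\in B$. At most $3^Nm_j$ sites satisfy $|l-i|<\ell_j$, so

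$$|\Delta_j|\le\min\{2t,\ 2\cdot3^Nm_j,\ \mathcal N_j+1+3^Nm_j\phi\}.\tag{11}$$

Put $\omega_j(y)=|E[\xi_i\operatorname{sgn}(\Delta_j)\mathbb 1\{|\Delta_j|>y\}]|$. Then

$$|E\xi_i\psi(S)|\le\int_0^{2t}\sum_j\omega_j(y)\,dy .$$

We always have $\omega_j(y)\le2\phi=2m_0^{-s}$. For $j\ge1$, the variable $\Delta_j$ involves only sites at distance at least $\ell_j/2$ from $i$. By (10),

$$\omega_j(y)\le Cm_j^{-s}\qquad(j\ge0).\tag{12}$$

Hence $\sum_j\omega_j(y)\le C\phi$. By (11), only the indices with $m_j\ge cy$ contribute, so the sum is also at most $Cy^{-s}$.

Now let $y\ge4k_0$ and $2\le k\le k_0$. We claim that

$$\omega_j(y)\le C\phi^{1+v_k}(m_j/y)^{k-1}.\tag{13}$$

If $3^Nm_j\phi\ge y/4$, this follows from $\omega_j(y)\le2\phi$ and $\phi^k\le\phi^{1+v_k}$. Otherwise, by (11), $|\Delta_j|>y$ forces $\mathcal N_j>y/2\ge2k_0$. Then (2) gives

$$\begin{aligned}\omega_j(y)&\le P(X_i\in B,\ \mathcal N_j>y/2)+\phi P(\mathcal N_j>y/2)\\&\le Cy^{1-k}E[\mathbb 1_B(X_i)(\mathcal N_j)_{k-1}]+C\phi y^{-k}E(\mathcal N_j)_k\\&\le C\phi^{1+v_k}(m_j/y)^{k-1}(1+m_j\phi/y).\end{aligned}$$

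The last factor is bounded, which proves (13).

The bound (12) decreases geometrically in $j$, and the bound (13) increases geometrically. By (5), they cross at the level $w_k(y)$. Thus $\sum_j\omega_j(y)\le Cw_k(y)$.

Altogether, $\sum_j\omega_j(y)$ is at most $Cw(y)$ for $y\ge4k_0$, and at most $C\phi$ for every $y$. Its integral over $[0,2t]$ is at most $CV(2t)\le CV(t)$. ∎

The second lemma is the thinning step. Averaging over a sparse random subset reduces the cardinality factor in (10).

**LEMMA 8.** *Let $Q$ be a finite set of sites. Let $\Gamma$ be a random subset of $Q$, independent of the field, with $P(i\in\Gamma)=1/u$ for each $i\in Q$. For each value of $\Gamma$, let $\zeta_\Gamma$ be $\mathcal B(\Gamma)$-measurable with $|\zeta_\Gamma|\le C$. Put $W=E_\Gamma\zeta_\Gamma$, where the average is over $\Gamma$ only. If $|G|\le1$ and $G$ depends on finitely many sites at distance at least $\ell$ from $Q$, then*
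$$|\operatorname{Cov}(W,G)|+|\operatorname{Cov}(W^2,G)|\le C\,\frac{|Q|}u\,\ell^{-sN}.$$

*Proof.* Apply (10) to $\zeta_\Gamma$ and average, using $E|\Gamma|=|Q|/u$. For the square, write $W^2=E_{\Gamma,\Gamma'}\zeta_\Gamma\zeta_{\Gamma'}$ with an independent copy $\Gamma'$ of $\Gamma$. Then apply (10) with $D=\Gamma\cup\Gamma'$. ∎

The third lemma adapts the iteration of Hoffmann-Jørgensen [14].

**LEMMA 9.** *Let $\widetilde W_1,\dots,\widetilde W_l$ be centred, bounded by $c_*$, and adapted to a filtration $(\mathcal G_j)$. Suppose that*
$$|\operatorname{Cov}(\widetilde W_j,G)|+|\operatorname{Cov}(\widetilde W_j^2,G)|\le e_j$$
*whenever $G$ is $\mathcal G_{j-1}$-measurable and $|G|\le1$. Put $\sigma^2=\sum_jE\widetilde W_j^2$ and $e=\sum_je_j$. Then*
$$P\Big(\Big|\sum_j\widetilde W_j\Big|>J(2c_*+1)+1\Big)\le\sigma^{2J}+(J+1)e .$$

*Proof.* We may assume that $\sigma\le1$. Let $(\mathcal M_j)$ be the martingale with increments $\widetilde W_j-E(\widetilde W_j\mid\mathcal G_{j-1})$, which are bounded by $2c_*$. Taking for $G$ the sign of $E(\widetilde W_j\mid\mathcal G_{j-1})$ gives

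$$E\Big|\sum_j\widetilde W_j-\mathcal M_l\Big|\le e .$$

For $y\ge0$, put $h(y)=P(\max_j|\mathcal M_j|>y)$, and let $j^*$ be the first index with $|\mathcal M_j|>y$. When $j^*$ is finite, $|\mathcal M_{j^*}|\le y+2c_*$. Kolmogorov's maximal inequality for the martingale $\mathcal M_j-\mathcal M_{j\wedge j^*}$ yields

$$h(y+2c_*+1)\le\sum_jE\big[\mathbb 1\{j^*<j\}\widetilde W_j^2\big]\le\sigma^2h(y)+e .$$

After $J$ iterations, $h(J(2c_*+1))\le\sigma^{2J}+Je$. Markov's inequality for $\sum_j\widetilde W_j-\mathcal M_l$ completes the proof. ∎

*Proof of Lemma 1.* We have

$$E[H_i(y)\mid X_i=x']=\int F^{x'}(y-bz)\,dK_2(z).$$

Let $x'\in B$ and $|y-q|\le\delta_1/2$. Then $|F^{x'}(y-bz)-F^x(y)|\le C(a^{b_1}+|bz|^{b_2})$. This follows from $H_2$ if $|bz|\le\delta_1/2$, and is trivial otherwise. By $H_3$,

$$E\Phi(y)=nEK_i\,\big(\alpha-F^x(y)+O(\beta)\big),\qquad C_1\phi\le EK_i\le C_2\phi .$$

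By $H_1$, $ct\le\pm(F^x(q\pm t)-\alpha)\le Ct$ for small $t\ge0$. The lemma follows. ∎

*Proof of Lemma 2.* Inequalities of this form for mixing sequences are due to Rio [18, Chapter 6], and the use of separated spatial blocks follows Tran [19].

Fix an integer $u\ge1$, and put $m=w(u)^{-1/s}\ge u$ and $\ell=\lceil m^{1/N}\rceil$. Tile the lattice by cubes of side $\ell$. Colour them with $2^N$ colours so that distinct cubes of one colour are at distance more than $\ell$. Let $Q$ range over the nonempty intersections of these cubes with $\mathcal I$. Then $|Q|\le2^Nm$. Put

$$e_Q=|Q|\,w(u)/u,\qquad\text{so that}\qquad\sum_Qe_Q=L(u).$$

Choose a random subset $\Gamma\subset Q$ as follows.

- If $w(u)=u^{-s}$, then $|Q|\le2^Nu$. Split $Q$ into $u$ possibly empty parts of at most $2^N$ sites, and pick one part uniformly.
- Otherwise $w(u)=w_k(u)$ for some $k\le k_0$. Keep each site of $Q$ independently with probability $1/u$.

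With $k_1=\max(2^N,k_0)$, define

$$W_Q=E_\Gamma\Big[\mathbb 1\{\mathcal N(\Gamma)\le k_1\}\sum_{i\in\Gamma}g(Z_i)\Big],\qquad \Delta_Q=\frac1u\sum_{i\in Q}g(Z_i)-W_Q .$$

Then $|W_Q|\le k_1$. In the first case $\Delta_Q=0$. In the second case,

$$|\Delta_Q|\le E_\Gamma(\mathcal N(\Gamma))_k=u^{-k}(\mathcal N(Q))_k .$$

By (2) and (5), it follows that

$$E|\Delta_Q|\le C\,\frac{|Q|}u\Big(\frac mu\Big)^{k-1}\phi^{1+v_k}=Ce_Q.\tag{14}$$

Let $\widetilde W_Q$ and $\widetilde\Delta_Q$ be the centred variables, so that $S_Q(g)/u=\widetilde W_Q+\widetilde\Delta_Q$. Since $|\widetilde W_Q|\le2k_1$,

$$\widetilde W_Q^2\le C\min\big(1,S_Q(g)^2/u^2\big)+C|\widetilde\Delta_Q| .$$

Lemma 7, (14) and the inequality $uw(u)\le V(u)$ give $E\widetilde W_Q^2\le C|Q|V(u)/u^2$.

Enumerate the blocks of one colour, and let $\mathcal G_j$ be generated by the observations in the first $j$ of them. Since $\ell^{-sN}\le w(u)$, Lemma 8 shows that Lemma 9 applies with $e_j=Ce_{Q_j}$. Add the $2^N$ colours, and bound $\sum_Q\widetilde\Delta_Q$ by (14) and Markov's inequality. For a constant $C_0$ we obtain

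$$P(|S_{\mathcal I}(g)|>C_0u)\le C\big\{(nV(u)/u^2)^J+L(u)\big\}.$$

For $t\ge C_0$, take $u=\lfloor t/C_0\rfloor$, and use the monotonicity of $V(u)$ and of $u^sw(u)$. For $t<C_0$ the lemma is trivial, because $nV(t)\ge\lambda$. ∎

*Proof of Lemma 3.* Cut $\mathcal I$ along the first coordinate to obtain slabs $Q_1,\dots,Q_J$, each of at least $cn$ sites, at mutual distances at least $cn^{1/N}$. Put

$$z_j=(1-1/\lambda)^{|Q_j|\phi}\in[1/4,e^{-c}],\qquad W_j=(1-1/\lambda)^{\mathcal N(Q_j)}-z_j .$$

Keep each site of $Q_j$ independently with probability $1/\lambda$, and call the resulting set $\Gamma$. Then $W_j=E_\Gamma[\mathbb 1\{\mathcal N(\Gamma)=0\}-z_j]$, so Lemma 8 applies with $u=\lambda$. Moreover,

$$|W_j|\le\min\big\{1,\ 2\,|\mathcal N(Q_j)-|Q_j|\phi|/\lambda\big\},$$

so Lemma 7 gives $EW_j^2\le C\Sigma$. Separating the factors one at a time, we find

$$E\prod_jW_j^2\le\prod_jEW_j^2+C\,\frac n\lambda\,n^{-s}\le C\big(\Sigma^J+n^{-s}/\phi\big).$$

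If $\mathcal N(\mathcal I)\le\frac12\min_j|Q_j|\phi$, then $W_j\ge\sqrt{z_j}-z_j\ge c$ for every $j$. Markov's inequality gives the result. ∎

*Proof of Lemma 4.* Let $\mathcal N_y$ be the number of $i\in\mathcal I$ with $X_i\in B$ and $|Y_i|>y/2$. Let $\omega$ be the share of $\sum_iK_i$ carried by these sites. For $y$ large, $K_2(y/(2b))\ge(1+\alpha)/2$ and $K_2(-y/(2b))\le\alpha/2$.

If $\widehat q>y$, then $\alpha>\widehat F(y)\ge(1-\omega)(1+\alpha)/2$. If $\widehat q<-y$, then $\alpha\le\widehat F(-y)\le\omega+\alpha/2$. In both cases $\omega\ge c$. Thus $|\widehat q|>y$ implies $\mathcal N_y\ge1$ and $\mathcal N_y\ge c_2\mathcal N(\mathcal I)$, for some $c_2\in(0,1)$. Hence

$$P(|\widehat q|>y)\le\min\{P(\mathcal N(\mathcal I)\le c_1\lambda),\ E\mathcal N_y\}+P(\mathcal N_y\ge c_1c_2\lambda).$$

By $H_5$, $E\mathcal N_y\le C\lambda y^{-r}$. Together with Lemma 3, this bounds the first term.

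The second term is at most $Cy^{-r}$ by Markov's inequality. For $y\ge y_0$ we have $E\mathcal N_y\le c_1c_2\lambda/2$. Lemma 2 with $t=c_1c_2\lambda/3$ then bounds the same term by $C(\Sigma^J+\varepsilon)$. ∎

The lower bounds use a lattice version of the Boolean model of stochastic geometry. Let $\mu$ be the law of $(X,U)$, where $U$ is uniform on $(0,1)$ and independent of $X$. We construct fields $(X_i,U_i)$ with marginal law $\mu$, and put

$$Y_i=\inf\{y:F^{X_i}(y)\ge U_i\}.$$

Subsets of $\mathcal F$ are identified with the corresponding cylinders, and $\|\cdot\|$ is the supremum over events.

Take an integer $\ell\ge1$, a number $\pi\in(0,1/2]$, and a probability $\mu_1$ with $\pi\mu_1\le\mu$. Put $\mu_0=(\mu-\pi\mu_1)/(1-\pi)$, so that $\mu_0\le2\mu$. Declare each site a *centre*, independently, with probability $\pi_0$, where $(1-\pi_0)^{\ell^N}=1-\pi$. In particular $\pi_0\ge\pi\ell^{-N}$.

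Let $\chi_i=1$ if $i\in z+[0,\ell)^N$ for some centre $z$, and $\chi_i=0$ otherwise. Given $\chi$, draw the $(X_i,U_i)$ independently with laws $\mu_{\chi_i}$. Since $P(\chi_i=1)=\pi$, the field is stationary and has the required marginal law.

**LEMMA 10.** *Let $A\ge(2k_0+1)4^{k_0}$. The field just constructed belongs to $\mathcal P$ if, for $2\le k\le k_0$ and $h>0$,*
$$\pi\|\mu_1-\mu\|\le\ell^{-sN},\qquad \pi\mu_1(B_h)^k\le4^k\phi_x(h)^{1+v_k}.$$

*Proof.* Sets of sites at distance at least $\ell$ are independent. Let $D$ and $D'$ be disjoint, with $E\in\mathcal B(D)$ and $E'\in\mathcal B(D')$. Conditional independence gives

$$\operatorname{Cov}(\mathbb 1_E,\mathbb 1_{E'})=E\big[(P(E\mid\chi)-\mu^{\otimes D}(E))\,(P(E'\mid\chi)-P(E'))\big].$$

The modulus of this quantity is at most $\sum_{i\in D}E\|\mu_{\chi_i}-\mu\|=2|D|\pi\|\mu_1-\mu\|$. By symmetry in $D$ and $D'$, (3) follows.

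For (2), distinguish whether one of the $k$ sites has $\chi_i=1$. The probability in (2) is at most

$$(k+1)(2\phi_x(h))^k+k\pi\mu_1(B_h)^k\le(2k+1)4^k\phi_x(h)^{1+v_k}.\qquad∎$$

For $0<\tau\le1$, let $\nu_\tau=\mu(\,\cdot\mid X\in B,\ U>1-\tau)$. Then

$$\nu_\tau\le\frac\mu{\tau\phi},\qquad \nu_\tau(B_h)=\min\Big(1,\frac{\phi_x(h)}\phi\Big).$$

*Proof of Lemma 5.* Take $\tau=(1-\alpha)/2$. By $H_2$, after decreasing $\delta$, we have $F^{x'}(q+2\delta)\le1-\tau$ for $x'\in B$. Hence $Y>q+2\delta$ under $\nu_\tau$. For $y\le q+\delta$ it follows that

$$g_y\ge C_1\alpha/2\qquad\nu_\tau\text{-almost surely}.\tag{15}$$

(a) The independent field belongs to $\mathcal P$. For this field, $\Phi(q+\lambda^{-1/2})$ is a sum of bounded independent variables. Its variance is of order $\lambda$, by (15) and because $\phi\to0$. Its mean is at least $-C\sqrt\lambda$, by Lemma 1. The Berry–Esseen theorem and (6) give the claim.

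(b) We proceed in three steps. Of $\tau$, they use only that $\tau\ge2c_0w(u)/\phi$, where $c_0$ is chosen below.

*Step 1: the field.* Call $z\in\mathcal I$ *good* if $z_j\le\lceil n_j/2\rceil$ for all $j$. There are at least $2^{-N}n$ good sites. Since the sides of $\mathcal I$ are comparable, there is a constant $\kappa>0$ such that

$$|\mathcal I\cap(z+[0,\ell)^N)|\ge\kappa m$$

whenever $z$ is good, $1\le m\le n$ and $\ell=\lfloor m^{1/N}\rfloor$. Fix $\Theta=\max\{1,16C_2/(C_1\alpha\kappa)\}$, and then fix

$$0<c_0\le\min\{(1-\alpha)/4,\ \kappa/2,\ \Theta^{-s},\ \Theta^{-k_0}\}.$$

Write $w=w(u)$ and $L=L(u)$, and put

$$\rho=\max(uw^{1/s},\Theta\phi),\qquad m=\frac{\Theta u}\rho,\qquad \ell=\lfloor m^{1/N}\rfloor,\qquad \pi=\frac{c_0w}\rho,\qquad \mu_1=(1-\rho)\mu+\rho\nu_\tau .$$

Then $\rho\le1$, $1\le m\le n$ and $\pi\le c_0$. The condition on $\tau$ gives $\pi\mu_1\le\mu$. Since $m\le\Theta w^{-1/s}$,

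$$\pi\|\mu_1-\mu\|\le c_0w\le m^{-s}\le\ell^{-sN}.$$

Next, $\pi\rho^k=c_0w\rho^{k-1}\le\phi^{1+v_k}$. If $\rho=uw^{1/s}$, this follows from $w\le w_k(u)$. If $\rho=\Theta\phi$, it follows from $w\le\phi$. As $1+v_k\le k$, we obtain

$$\pi\mu_1(B_h)^k\le2^k\big\{\phi_x(h)^k+\phi^{1+v_k}\min(1,\phi_x(h)/\phi)^k\big\}\le2^{k+1}\phi_x(h)^{1+v_k}.$$

By Lemma 10, the field belongs to $\mathcal P$.

*Step 2: the number of covered sites.* Let $M=\sum_{i\in\mathcal I}\chi_i$ and $\Xi=\rho(M-EM)$. We have $EM=c_0mL/\Theta$ and $n\pi_0\ge cL$. We show that there is an event $\mathcal E\in\sigma(\chi)$ such that

$$P(\mathcal E)\ge c\min(1,L),\qquad \Xi\ge c\bar u\ \text{ on }\mathcal E.\tag{16}$$

Suppose that $L\le1$. With probability at least $cL$, some good site is a centre, and then $M\ge\kappa m$. We take $\mathcal E=\{M\ge\kappa m\}$. Since $EM\le\kappa m/2$,

$$\Xi\ge\kappa\Theta u/2\quad\text{on }\mathcal E.\tag{17}$$

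Suppose that $L>1$. Let $l_{ij}$ be the number of cubes $z+[0,\ell)^N$ that contain both $i$ and $j$. Then

$$\operatorname{Cov}(\chi_i,\chi_j)=(1-\pi)^2\big((1-\pi_0)^{-l_{ij}}-1\big)\ge\pi_0l_{ij}/4 .$$

Counting only the good $z$ gives $\operatorname{Var}M\ge c\pi_0nm^2\ge cm^2L$.

Now tile the lattice by cubes of side $\ell$ in $2^N$ colours, as before. Within one colour, the contributions to $M$ are independent and bounded by $m$. Their second moments add up to at most $mEM\le m^2L$. Hence $E(M-EM)^4\le Cm^4L^2$. Hölder's inequality yields

$$E(M-EM)_+=\tfrac12E|M-EM|\ge cm\sqrt L .$$

The Paley–Zygmund inequality for $(M-EM)_+$ gives (16).

*Step 3: the estimate.* We have $\mu_1-\mu_0=\rho(\nu_\tau-\mu)/(1-\pi)$ and $|\mu(g_y)|\le C_2\phi\to0$. If $y$ satisfies (15), then on $\mathcal E$

$$E[\Phi(y)\mid\chi]=E\Phi(y)+(M-EM)(\mu_1-\mu_0)(g_y)\ge E\Phi(y)+\frac{C_1\alpha}4\,\Xi,$$

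$$\operatorname{Var}(\Phi(y)\mid\chi)\le C_2^2(2\lambda+\rho M)\le C(\lambda+\Xi).$$

Suppose in addition that

$$E\Phi(y)\ge-\frac{C_1\alpha}8\,\Xi\quad\text{on }\mathcal E.\tag{18}$$

Since $\Xi\ge c\bar u\ge c\sqrt\lambda$ on $\mathcal E$, Cantelli's inequality gives $P(\Phi(y)>0\mid\chi)\ge c$ there. By (6) and (16),

$$P(\widehat q>y)\ge c\min(1,L).\tag{19}$$

To conclude, take $y=q+c'\bar u/\lambda$ with $c'\le\delta$. Lemma 1 gives $E\Phi(y)\ge-Cc'\bar u$, so (18) holds when $c'$ is small enough. ∎

*Proof of Lemma 6.* By $H_5'$, there are $\tau_0\in(0,1)$ and $c>0$ such that, for $\tau\le\tau_0$,

$$y_\tau:=c\tau^{-1/r}\ge2|q|+2,\qquad Y>2y_\tau\quad\nu_\tau\text{-almost surely}.$$

In particular (15) holds at $y=y_\tau$, and $y_\tau-q\ge y_\tau/2$. We require from now on that $c_0\le\tau_0/2$.

For the first field, use the construction of Lemma 5(b) with $u=\lambda$ and $\tau=2c_0\varepsilon$. Here $L=\varepsilon\le1$ and $\bar u=\lambda$. Since $E\Phi(y_\tau)\ge-C_2\lambda$, condition (18) follows from (17) and the choice of $\Theta$. Then (19) gives $P(\widehat q>y_\tau)\ge c\varepsilon$.

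For the second field, take

$$\ell=2\max_jn_j,\qquad \pi=c_0\varepsilon',\qquad \tau=\frac{2\pi}\lambda,\qquad \mu_1=\Big(1-\frac1n\Big)\mu(\,\cdot\mid X\notin B)+\frac1n\nu_\tau .$$

We have $\pi\mu_1\le\mu$, because $\pi/(1-\phi)\le1$ and $\pi/(n\tau\phi)=1/2$. Moreover,

$$\|\mu_1-\mu\|\le\phi+1/n\le2\phi,\qquad \mu_1(B_h)\le3\phi_x(h).$$

As $2\pi\phi\le2c_0n^{-s}$ and $\ell^N\le Cn$, Lemma 10 applies once $c_0$ is small enough.

At least $(\ell/2)^N$ cubes of side $\ell$ contain $\mathcal I$. Hence $\chi_i=1$ for all $i\in\mathcal I$ with probability at least $c\pi$. Given this event, exactly one $X_i$ lies in $B$ with probability $(1-1/n)^{n-1}\ge e^{-1}$. In that case $\widehat q=Y_i+bK_2^{-1}(\alpha)>y_\tau$. Since $y_\tau\asymp(\lambda/\varepsilon')^{1/r}$, the lemma follows. ∎

*Proof of Corollaries 1 and 2.* We begin with the positive parts. Decreasing $s$ enlarges $\mathcal P$, and the assumed inequalities are strict. We may therefore suppose that $s$ is not critical.

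It suffices to find a power function $\bar w\ge w$ on $[1,\infty)$ such that

$$\bar w(u)\le\phi/u,\qquad \bar w(\lambda)\le C\phi\lambda^{-p_1},\qquad \varepsilon'\le C\lambda^{-p_2}.\tag{20}$$

Indeed, (20) gives $L(u)\le\lambda/u^2$. It also gives $n\bar w(u)/u\le C(\sqrt\lambda/u)^p$ on $[\sqrt\lambda,\lambda]$, since both sides are power functions and the inequality holds at the end points. Thus $R=O(\lambda^{-1/2})$. The last two conditions in (20) give $T=O(\lambda^{-1/2})$ and the side condition of Theorem 1(ii). So (9) holds.

For Corollary 1, put $\sigma=sv/(1+v)>\max(1,p_1)$ and $\theta=(s+1)/(s(1+v))\le1$. Take

$$\bar w(u)=w_2(u)^\theta u^{-s(1-\theta)}=\phi u^{-\sigma}.$$

Since $\varepsilon'\le\lambda^{-s}\phi^{s-1}\le\lambda^{-p_2}$, (20) holds.

For Corollary 2, put $\sigma=s(k_0-1)/(s+k_0-1)>s_2$, and take $\bar w(u)=(\phi/u)^\sigma\ge w_{k_0}(u)$. Then

$$\varepsilon'\le\varepsilon\le\bar w(\lambda)/\phi\asymp n^{\gamma-\sigma}\le C\lambda^{-p_2}.$$

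Since $\sigma>1$ and $p_2\ge p_1$, (20) holds again.

For the negative parts, by Theorem 2 it suffices to show that $\sqrt\lambda\,(R+T)\to\infty$.

If $s<\gamma+(1-\gamma)p_2$, then $\lambda^{p_2}\varepsilon'\to\infty$, and so $\sqrt\lambda\,T\to\infty$. This covers one case of Corollary 2. With $\gamma$ small, it also covers the case $s<p_2$ of Corollary 1.

If $s<1$, take $u=\min(\lambda,\phi^{1-1/s})$, which tends to infinity. By (4), $w(u)=\phi$, so $\sqrt\lambda\,R\ge\sqrt u$. This completes Corollary 2.

For the remaining cases of Corollary 1, let $\sigma=sv/(1+v)$ and $u_*=\phi^{-(1+v)/s}$. Then $w(u_*)=\phi u_*^{-\sigma}$.

- If $\sigma<1$, choose $\gamma$ so that $\lambda\asymp u_*^2$. Then $\sqrt\lambda\,R\ge u_*^{(1-\sigma)/2}\to\infty$.
- If $\sigma<p_1$, choose $\gamma$ so that $\lambda\asymp u_*$. Then $\varepsilon\asymp\lambda^{-\sigma}$, and $\sqrt\lambda\,T\to\infty$. ∎
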